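\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Hybrid algorithms for nonmonotone equilibrium problems]{Hybrid algorithms without extra steps for nonmonotone equilibrium problems: the sharp weak Minty threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hieu proposed a strongly convergent hybrid algorithm for systems of pseudomonotone equilibrium problems of Lipschitz type, with constants $c_1,c_2$, that solves one convex program per bifunction in each iteration. We replace pseudomonotonicity by a weak Minty condition with parameter $\rho$. With the same number of programs we obtain strong convergence whenever $2\rho\sqrt{c_1c_2}<1$. A second algorithm needs neither weak continuity nor the values of the constants. The threshold is exact: if $2\rho\sqrt{c_1c_2}\ge1$, then no deterministic or randomized method that evaluates the bifunctions converges on the whole class, even weakly.
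\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f_1,\dots,f_N:C\times C\to\R$. We study the system of equilibrium problems
\begin{equation}\label{CSEP}
\text{find } x^*\in C \text{ such that } f_i(x^*,y)\ge0\quad\forall y\in C,\ i=1,\dots,N,
\end{equation}
and denote its solution set by $F$. Common minimizers, common saddle points and common solutions of variational inequalities correspond to particular choices of the $f_i$; see \cite{BO,CGRS}. Each bifunction is assumed to satisfy Mastroeni's Lipschitz-type condition \cite{Ma1},
\begin{equation}\label{Lip}
f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\quad\forall x,y,z\in C,
\end{equation}
and we write $L=2\sqrt{c_1c_2}$ throughout. We propose two algorithms built on the iteration
\begin{equation}\label{scheme}
\left\{
\begin{array}{l}
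p_n^i=\argmin\limits_{y\in C}\{\lambda f_i(y_n^i,y)+\frac12\|x_n-y\|^2\},\\[2pt]
y_{n+1}^i=y_n^i+\theta(p_n^i-y_n^i),\\[2pt]
x_{n+1}=P_{C_n\cap Q_n}(x_0),
\end{array}
\right.
\end{equation}
where $\theta\in(0,1]$ is an explicit constant. In Algorithm \ref{alg1}, $C_n$ and $Q_n$ are halfspaces. In Algorithm \ref{alg2}, $Q_n$ retains the earlier cuts. Both algorithms may return to $x_0$ finitely many times.

The extragradient method for equilibrium problems \cite{QMH} solves two programs per iteration. Hieu \cite{H}, extending an algorithm of Malitsky and Semenov \cite{MS}, removed the second one. His main theorem \cite[Theorem 1]{H} concerns \eqref{scheme} with $\theta=1$ and with $C_n$ an intersection of $N$ halfspaces. It asserts strong convergence to $P_F(x_0)$ when $F\ne\emptyset$, each $f_i$ is pseudomonotone and weakly continuous, each $f_i(x,\cdot)$ is convex and subdifferentiable, and $\lambda<1/(2(c_1+c_2))$. Later methods with one program per iteration, such as \cite{HSM,V}, keep pseudomonotonicity. The weakest substitute that we know in the literature on such algorithms is the existence of a \emph{Minty solution}, a point $z\in C$ with $f(x,z)\le0$ for all $x\in C$ \cite{DHF,DK,SVN}. See also \cite{DTTC}, where nonmonotone problems are treated without joint weak continuity.

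More is known for an inclusion $0\in Tx$ in $\R^m$, where $T$ is the sum of an $L$-Lipschitz map and a maximal monotone operator. Diakonikolas, Daskalakis and Jordan \cite{DDJ} introduced the \emph{weak Minty condition}
\begin{equation}\label{wm}
\ip{v}{z-x}\le\rho\|v\|^2\quad\text{whenever } v\in Tx,
\end{equation}
which holds at every zero $z$ of a cohypomonotone operator \cite{CP}. The admissible range was extended to $\rho<1/(2L)$ in \cite{PLPFC}, and for an unconstrained single-call method in \cite{B}. Alacaoglu, Kim and Wright \cite{AKW} reached $\rho<1/L$ by computing resolvents in an inner loop; $1/L$ had been conjectured to be the limit in \cite{FLC}. Pethick, Mavrothalassitis and Cevher \cite{PMC} removed a logarithm from the complexity, and showed that the range is tight for the relaxed proximal point method. The optimistic gradient method covers the same range for unconstrained problems \cite{X}. These results do not apply to \eqref{CSEP}, because the operator attached to a Lipschitz-type bifunction need not be the sum of a Lipschitz map and a monotone operator (Remark \ref{rem:ex}).

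In this paper we impose \eqref{wm} on the operators attached to the $f_i$, and we determine exactly for which $(\rho,c_1,c_2)$ the system can be solved.
\begin{itemize}
\item If $\rho L<1$ and every common solution satisfies \eqref{wm}, Algorithm \ref{alg1} converges strongly to $P_F(x_0)$ under weak upper semicontinuity (Theorem \ref{th1}). The setting of \cite{H} is the case $\rho=0$. Even there the range of step sizes is at least doubled, and two halfspaces replace $N+1$ (Corollary \ref{cor1}). Theorem \ref{th2} bounds the number of iterations.
\item If $\rho L<1$ and just one point satisfies \eqref{wm} for all $i$, Algorithm \ref{alg2} converges strongly to a common solution. It needs only upper semicontinuity in norm, and it can be run without knowing $\rho$, $c_1$ or $c_2$ (Theorem \ref{th3}).
\item If $\rho L\ge1$, no method converges on the whole class, even for $N=1$ and weakly continuous bifunctions (Theorem \ref{th4}).
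\end{itemize}

The obstacle is that \eqref{wm} concerns exact pairs $v\in Tx$, and a program in \eqref{scheme} does not produce one. We show that the optimal value of the program contracts on the whole range $\lambda L<1$, with no monotonicity or continuity in the first argument. This value therefore bounds the distance to an exact pair, and the bound gives a valid cut.

Several ingredients are borrowed. The optimal value is the regularized gap function of \cite{Ma2}, and the existence proof in Lemma \ref{lem:cut} is in the spirit of Ekeland's principle for bifunctions \cite{OT}. The halfspace $Q_n$ goes back to Haugazeau \cite{Ha}; see also \cite{BC}. Cuts from inexact resolvents appear in \cite{SS} and, under \eqref{wm}, in \cite{PMC}. The choice of the farthest point is taken from \cite{H}, and keeping all cuts is the shrinking projection method of \cite{TTK}, used for Minty problems in \cite{DK,SVN}. The proof of Theorem \ref{th4} uses a resisting oracle in the sense of \cite{NY}.

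\section{Preliminaries}\label{pre}

Let $f:C\times C\to\R$ satisfy $f(x,x)=0$ on $C$. Write $EP(f,C)$ for the set of $x\in C$ with $f(x,y)\ge0$ for all $y\in C$, and put
\[
T_fx=\{v\in H: f(x,y)\ge\ip{v}{y-x}\ \ \forall y\in C\},\qquad x\in C.
\]
This set may be empty, and $x\in EP(f,C)$ if and only if $0\in T_fx$. If $f(x,y)=\ip{Ax}{y-x}$, then $T_f=A+N_C$, where $N_C$ is the normal cone.

\begin{definition}
Let $\rho\ge0$. The bifunction $f$ is called
\begin{itemize}
\item[i.] monotone if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
\item[ii.] pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$;
\item[iii.] $\rho$-cohypomonotone if $\ip{v-v'}{x-x'}\ge-\rho\|v-v'\|^2$ whenever $v\in T_fx$ and $v'\in T_fx'$.
\end{itemize}
\end{definition}

\begin{definition}
The set of $\rho$-weak Minty solutions of $f$ is
\[
M_\rho(f)=\{z\in C:\ \ip{v}{z-x}\le\rho\|v\|^2\ \ \forall x\in C,\ \forall v\in T_fx\}.
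\]
\end{definition}

The set $M_\rho(f)$ is closed and convex, and it increases with $\rho$. Since $\ip{v}{z-x}\le f(x,z)$ for $v\in T_fx$, every Minty solution lies in $M_0(f)$. In particular, $EP(f,C)\subset M_0(f)$ for pseudomonotone $f$. A monotone bifunction is $0$-cohypomonotone. A $\rho$-cohypomonotone bifunction satisfies $EP(f,C)\subset M_\rho(f)$, as one sees by taking $v'=0$.

We use the following conditions on the system \eqref{CSEP}.
\begin{itemize}
\item[(B1)] For all $i$ and $x\in C$, $f_i(x,x)=0$ and $f_i(x,\cdot)$ is convex and lower semicontinuous on $C$.
\item[(B2)] Each $f_i$ satisfies \eqref{Lip} with constants $c_1,c_2>0$.
\item[(B3)] The set $M=\bigcap_{i=1}^NM_\rho(f_i)$ is nonempty for some $\rho\ge0$ with $\rho L<1$.
\end{itemize}

The first lemma is standard.

\begin{lemma}\label{lem:proj}
Let $D\subset H$ be nonempty, closed and convex, and let $x\in H$.
\begin{itemize}
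\item[i.] A point $u\in D$ equals $P_D(x)$ if and only if $\ip{x-u}{z-u}\le0$ for all $z\in D$.
\item[ii.] $\|z-P_D(x)\|^2\le\|z-x\|^2-\|P_D(x)-x\|^2$ for all $z\in D$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:cvx}
Let $h:C\to\R$ be convex, and let $w\in C$ and $K\ge0$. If $h(w)=0$ and $h(z)\ge-K\|z-w\|^2$ on $C$, then $h\ge0$ on $C$.
\end{lemma}

\begin{proof}
For $t\in(0,1]$ we have $th(z)\ge h(w+t(z-w))\ge-Kt^2\|z-w\|^2$. Divide by $t$ and let $t\downarrow0$.
\end{proof}

For $0<\lambda<1/L$ put $a=2\lambda c_1$ and $b=2\lambda c_2$, so that $ab=\lambda^2L^2<1$. With $t_+=\max\{t,0\}$, define
\begin{equation}\label{const}
\theta=\frac1{1+a(1-b)_+},\qquad q=\sqrt{1-\theta(1-ab)},\qquad \kappa=\frac2{1-ab}.
\end{equation}
Then $0<\theta\le1$, $0<q<1$ and $\theta/(1-q)=(1+q)/(1-ab)\le\kappa$.

Let $f$ satisfy (B1). For $x\in H$ and $y,z\in C$ set
\[
\phi_x(y,z)=2\lambda f(y,z)+\|z-x\|^2-\|y-x\|^2 .
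\]
The function $\phi_x(y,\cdot)$ is lower semicontinuous and strongly convex, and it vanishes at $y$. It has a unique minimizer $p=p(x,y)$ on $C$, and we define $\gamma=\gamma(x,y)\ge0$ by $\gamma^2=-\phi_x(y,p)$. Strong convexity gives
\begin{align}
\phi_x(y,z)&\ge-\gamma^2+\|z-p\|^2 &&\forall z\in C,\label{sc1}\\
\phi_x(y,y+t(p-y))&\le-t\gamma^2-t(1-t)\|p-y\|^2 &&\forall t\in[0,1].\label{sc2}
\end{align}
Taking $z=y$ in \eqref{sc1} shows that $\|p-y\|\le\gamma$. If $f$ also satisfies (B2), then
\begin{equation}\label{tri}
\phi_x(y,y')+\phi_x(y',z)\ge\phi_x(y,z)-a\|y-y'\|^2-b\|y'-z\|^2\quad\forall y,y',z\in C,
\end{equation}
because the squared distances to $x$ cancel.

\section{Convergence analysis}\label{main}

We now state the first algorithm in full. The number $R_n$ is a guess for the distance from $x_0$ to $M$, and it is doubled when it proves too small.

\begin{algorithm}\label{alg1}
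\textbf{Initialization.} Take $x_0\in H$, $y_0^1,\dots,y_0^N\in C$, $R_0>0$, $\tau\in[0,1)$ and
\[
\rho<\lambda<\frac1{2\sqrt{c_1c_2}} .
\]
Put $\sigma=1-\rho/\lambda$, and define $\theta,q,\kappa$ by \eqref{const}. For $n=0,1,\dots$ perform the following steps.

\noindent\textbf{Step 1.} For $i=1,\dots,N$ compute
\begin{gather*}
p_n^i=\argmin_{y\in C}\{\lambda f_i(y_n^i,y)+\tfrac12\|x_n-y\|^2\},\qquad y_{n+1}^i=y_n^i+\theta(p_n^i-y_n^i),\\
\gamma_n^i=\bigl(\|y_n^i-x_n\|^2-\|p_n^i-x_n\|^2-2\lambda f_i(y_n^i,p_n^i)\bigr)^{1/2}.
\end{gather*}

\noindent\textbf{Step 2.} Let $\bar y_{n+1}$ be one of the points $y_{n+1}^i$ farthest from $x_n$, and put
\[
r_n=\|x_n-\bar y_{n+1}\|,\qquad \eta_n=\kappa\max_i\gamma_n^i,\qquad \delta_n=\sigma(r_n-\eta_n)_+^2-R_n\eta_n .
\]
If $\delta_n>\tau\sigma r_n^2$, call the iteration \emph{active} and set
\[
C_n=\{z\in H:\ip{x_n-\bar y_{n+1}}{x_n-z}\ge\delta_n\}.
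\]
Otherwise call it \emph{idle} and set $C_n=H$. Let $Q_n=\{z\in H:\ip{x_0-x_n}{z-x_n}\le0\}$.

\noindent\textbf{Step 3.} If $C_n\cap Q_n\ne\emptyset$ and $\|P_{C_n\cap Q_n}(x_0)-x_0\|\le R_n$, set
\[
x_{n+1}=P_{C_n\cap Q_n}(x_0),\qquad R_{n+1}=R_n .
\]
Otherwise \emph{restart}: set $x_{n+1}=x_0$ and $R_{n+1}=2R_n$.
\end{algorithm}

Step 3 is given by a closed formula \cite{BC,SS}, so the only optimization problems are the $N$ programs of Step 1. Note that $\gamma_n^i$ is the value $\gamma(x_n,y_n^i)$ for the bifunction $f_i$. The analysis rests on the next lemma.

\begin{lemma}\label{lem:gap}
Let $f$ satisfy {\rm(B1)} and {\rm(B2)}, and let $0<\lambda<1/L$. Let $x,x'\in H$, $y\in C$ and $y'=y+\theta(p(x,y)-y)$. Then
\begin{itemize}
\item[i.] $\gamma(x,y')\le q\,\gamma(x,y)$;
\item[ii.] $\gamma(x',y)\le\gamma(x,y)+\|x'-x\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\phi=\phi_x$, $p=p(x,y)$, $\gamma=\gamma(x,y)$ and $e=\|p-y\|\le\gamma$.

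i. Put $\gamma'=\gamma(x,y')$. In \eqref{tri}, bound $\phi(y,z)$ from below by \eqref{sc1}, and bound $\phi(y,y')$ from above by \eqref{sc2} with $t=\theta$. For all $z\in C$ this gives
\begin{equation}\label{key}
\phi(y',z)\ge-(1-\theta)\gamma^2+\bigl(\theta(1-\theta)-a\theta^2\bigr)e^2+\|z-p\|^2-b\|z-y'\|^2 .
\end{equation}

Suppose first that $b<1$. Minimizing over $z\in H$, we find
\[
\|z-p\|^2-b\|z-y'\|^2\ge-\frac b{1-b}\|p-y'\|^2=-\frac b{1-b}(1-\theta)^2e^2 .
\]
Since $1-\theta=a(1-b)\theta$,
\[
\theta(1-\theta)-a\theta^2-\frac b{1-b}(1-\theta)^2=-ab\,\theta^2\bigl(1+a(1-b)\bigr)=-ab\,\theta .
\]
Hence \eqref{key} yields $\gamma'^2\le(1-\theta)\gamma^2+ab\,\theta e^2\le q^2\gamma^2$.

Suppose now that $b\ge1$. Then $\theta=1$, $y'=p$ and $q^2=ab$, and \eqref{key} reads
\[
\phi(p,z)\ge-ae^2+(1-b)\|z-p\|^2 .
\]
Let $p'=p(x,p)$ and $t=1/b$, and take $z=p+t(p'-p)\in C$. We have $(1-b)t^2=-t(1-t)$, so \eqref{sc2}, applied at the point $p$, gives
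\[
-t\gamma'^2-t(1-t)\|p'-p\|^2\ge\phi(p,z)\ge-ae^2-t(1-t)\|p'-p\|^2 .
\]
Thus $\gamma'^2\le abe^2\le q^2\gamma^2$.

ii. Let $h=\|x'-x\|$. We have $\phi_{x'}(y,z)=\phi(y,z)-2\ip{x'-x}{z-y}$. By \eqref{sc1}, for all $z\in C$,
\[
-\phi_{x'}(y,z)\le\gamma^2-\|z-p\|^2+2h\|z-p\|+2he\le\gamma^2+h^2+2h\gamma=(\gamma+h)^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cut}
In the setting of Lemma \ref{lem:gap}, the following hold.
\begin{itemize}
\item[i.] There is $w\in C$ with $(x-w)/\lambda\in T_fw$ and $\|w-y'\|\le\kappa\gamma(x,y)$.
\item[ii.] Let $0\le\rho<\lambda$, $\sigma=1-\rho/\lambda$ and $\eta\ge\kappa\gamma(x,y)$. Then every $z\in M_\rho(f)$ satisfies
\[
\ip{x-y'}{x-z}\ge\sigma\bigl(\|x-y'\|-\eta\bigr)_+^2-\eta\|x-z\| .
\]
\item[iii.] If $0\le\rho<\lambda$, then $M_\rho(f)\subset EP(f,C)$.
\end{itemize}
\end{lemma}

\begin{proof}
i. Write $\phi=\phi_x$ and $\gamma=\gamma(x,y)$. Let $u_0=y$ and $u_{k+1}=u_k+\theta(p(x,u_k)-u_k)$, so that $u_1=y'$. By Lemma \ref{lem:gap}.i, $\gamma(x,u_k)\le q^k\gamma$. Therefore $\|u_{k+1}-u_k\|\le\theta q^k\gamma$, and
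\[
\|u_m-u_k\|\le\kappa q^k\gamma\qquad(m\ge k).
\]
So $u_k$ converges to some $w\in C$, and $\|w-y'\|\le\kappa\gamma$.

By \eqref{sc2}, $\phi(u_j,u_{j+1})\le0$. For $j<m$, inequality \eqref{tri} then gives
\[
\phi(u_j,u_m)\le\phi(u_{j+1},u_m)+(a+b)\kappa^2\gamma^2q^{2j}.
\]
Sum over $j=k,\dots,m-1$ and use $\phi(u_m,u_m)=0$. We get $\phi(u_k,u_m)\le Kq^{2k}$, where $K=(a+b)\kappa^2\gamma^2/(1-q^2)$. Lower semicontinuity in the second argument gives $\phi(u_k,w)\le Kq^{2k}$. Using \eqref{tri} once more, for $z\in C$ we obtain
\begin{align*}
\phi(w,z)&\ge\phi(u_k,z)-\phi(u_k,w)-a\|u_k-w\|^2-b\|z-w\|^2\\
&\ge-(\gamma^2+K)q^{2k}-a\|u_k-w\|^2-b\|z-w\|^2 .
\end{align*}
Letting $k\to\infty$ yields $\phi(w,z)\ge-b\|z-w\|^2$, that is,
\[
2\lambda f(w,z)-2\ip{x-w}{z-w}\ge-(1+b)\|z-w\|^2\qquad\forall z\in C.
\]
By Lemma \ref{lem:cvx} the left side is nonnegative on $C$. This says that $(x-w)/\lambda\in T_fw$.

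ii. The definition of $M_\rho(f)$ gives $\ip{x-w}{z-w}\le(\rho/\lambda)\|x-w\|^2$. Hence
\begin{equation}\label{exact}
\ip{x-w}{x-z}\ge\sigma\|x-w\|^2 .
\end{equation}
The claim follows because $\|w-y'\|\le\eta$ and $\|x-w\|\ge(\|x-y'\|-\eta)_+$.

iii. Given $z\in M_\rho(f)$, apply \eqref{exact} with $x=z$. It gives $w=z$, so $0\in T_fz$.
\end{proof}

Under (B1)--(B3) we thus have $M\subset F$. From now on we write
\[
x^\dagger=P_M(x_0),\qquad d=\|x^\dagger-x_0\| .
\]
A \emph{cycle} is a maximal set of consecutive iterations with the same value of $R_n$. At the first iteration of a cycle, $x_n=x_0$ and $Q_n=H$.

We record some consequences of Step 3 and Lemma \ref{lem:proj}. For every $n$ we have $\|x_n-x_0\|\le R_n$ and $x_n=P_{Q_n}(x_0)$. Hence an idle iteration does not restart, and it gives $x_{n+1}=x_n$. If iteration $n$ does not restart, then
\begin{equation}\label{step}
C_n\cap Q_n\subset Q_{n+1},\qquad \|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2 .
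\end{equation}
If it is also active, then $r_n>\eta_n$, and $x_{n+1}\in C_n$ gives
\begin{equation}\label{depth}
\|x_{n+1}-x_n\|\ge\delta_n/r_n .
\end{equation}

\begin{lemma}\label{lem:seq}
Under {\rm(B1)--(B3)}, Algorithm \ref{alg1} has the following properties.
\begin{itemize}
\item[i.] For all $n$,
\begin{equation}\label{rec}
\eta_{n+1}\le q\eta_n+\kappa\|x_{n+1}-x_n\| .
\end{equation}
For all $n$ and $i$ there is $w_n^i\in C$ with $v_n^i:=(x_n-w_n^i)/\lambda\in T_{f_i}w_n^i$ and $\|x_n-w_n^i\|\le r_n+\eta_n$.
\item[ii.] A cycle with $R_n\ge d$ never ends, and throughout it
\begin{equation}\label{pyth}
\|x_n-x^\dagger\|^2\le d^2-\|x_n-x_0\|^2 .
\end{equation}
In particular, there are only finitely many restarts.
\item[iii.] $\eta_n\to0$ and $r_n\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
i. The two parts of Lemma \ref{lem:gap} give $\gamma_{n+1}^i\le q\gamma_n^i+\|x_{n+1}-x_n\|$ for each $i$, and \eqref{rec} follows. The points $w_n^i$ come from Lemma \ref{lem:cut}.i.

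ii. At the start of the cycle, $x^\dagger\in Q_n=H$. Suppose that $x^\dagger\in Q_n$. Lemma \ref{lem:proj}.ii gives \eqref{pyth}, so $\|x_n-x^\dagger\|\le d\le R_n$. Apply Lemma \ref{lem:cut}.ii to a bifunction $f_i$ with $y_{n+1}^i=\bar y_{n+1}$. It gives $\ip{x_n-\bar y_{n+1}}{x_n-x^\dagger}\ge\delta_n$, and so $x^\dagger\in C_n\cap Q_n$. Since $\|x^\dagger-x_0\|\le R_n$, iteration $n$ does not restart. By \eqref{step}, $x^\dagger\in Q_{n+1}$, and the induction continues.

iii. Let $R$ be the value of $R_n$ in the last cycle. Summing \eqref{step} over this cycle gives $\sum\|x_{n+1}-x_n\|^2\le R^2$. Thus $\|x_{n+1}-x_n\|\to0$, and $\eta_n\to0$ by \eqref{rec}. Suppose that $r_n\ge\varepsilon>0$ along a subsequence. Along it,
\[
\frac{\delta_n}{r_n^2}=\sigma\Bigl(1-\frac{\eta_n}{r_n}\Bigr)_+^2-\frac{R\eta_n}{r_n^2}\longrightarrow\sigma .
\]
As $\tau<1$, these iterations are eventually active, and \eqref{depth} gives $\|x_{n+1}-x_n\|\ge\sigma\varepsilon/2$ for all large $n$ in the subsequence. This is a contradiction.
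\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th1}
Let {\rm(B1)--(B3)} hold, together with one of the following conditions:
\begin{itemize}
\item[(a)] $F\subset M$, and $f_i(\cdot,y)$ is weakly sequentially upper semicontinuous on $C$ for all $i$ and $y\in C$;
\item[(b)] each $f_i$ is $\rho$-cohypomonotone.
\end{itemize}
Then $F=M$, and the sequences $\{x_n\}$ and $\{y_n^i\}$ of Algorithm \ref{alg1} converge strongly to $P_F(x_0)$.
\end{theorem}

\begin{proof}
In both cases $F\subset M$, so $F=M$ by Lemma \ref{lem:cut}.iii. Let $R$ be the value of $R_n$ in the last cycle. The sequence $\{x_n\}$ is bounded, so a subsequence $\{x_{n_k}\}$ converges weakly to a point $\bar x$ with $\|\bar x-x_0\|\le R$. By Lemma \ref{lem:seq}, $w_{n_k}^i\rightharpoonup\bar x$ and $v_{n_k}^i\to0$ for every $i$. In particular $\bar x\in C$.

In case (a), for every $y\in C$,
\[
f_i(\bar x,y)\ge\limsup_{k\to\infty} f_i(w_{n_k}^i,y)\ge\lim_{k\to\infty}\ip{v_{n_k}^i}{y-w_{n_k}^i}=0 ,
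\]
so $\bar x\in F=M$. In case (b), let $x\in C$ and $v\in T_{f_i}x$. Passing to the limit in
\[
\ip{v-v_{n_k}^i}{x-w_{n_k}^i}\ge-\rho\|v-v_{n_k}^i\|^2
\]
gives $\ip{v}{\bar x-x}\le\rho\|v\|^2$. So again $\bar x\in M$.

It follows that $d\le\|\bar x-x_0\|\le R$, and hence \eqref{pyth} holds in the last cycle. In that cycle $\|x_n-x_0\|$ is nondecreasing, and its limit is at least $\|\bar x-x_0\|\ge d$ by weak lower semicontinuity of the norm. Now \eqref{pyth} gives $x_n\to x^\dagger=P_F(x_0)$. Finally, $\|y_{n+1}^i-x_n\|\le r_n\to0$.
\end{proof}

\begin{corollary}\label{cor1}
Let {\rm(B1)} and {\rm(B2)} hold, and let $F\ne\emptyset$. Suppose either that every $f_i$ is pseudomonotone and weakly sequentially upper semicontinuous in its first argument, or that every $f_i$ is monotone. Then, for each $\lambda\in(0,1/(2\sqrt{c_1c_2}))$, Algorithm \ref{alg1} with $\rho=0$ converges strongly to $P_F(x_0)$.
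\end{corollary}

\begin{proof}
For $\rho=0$ we have $\emptyset\ne F\subset M$, so (B3) holds. Apply Theorem \ref{th1}(a) in the first case and Theorem \ref{th1}(b) in the second.
\end{proof}

\begin{remark}
A subdifferentiable function is lower semicontinuous, so Corollary \ref{cor1} covers every system in \cite[Theorem 1]{H}. The bound on $\lambda$ is larger by the factor $(c_1+c_2)/\sqrt{c_1c_2}\ge2$.

We have not used the results of \cite{H}, and two points there need care. Its central lemma assumes that $y_n^i$ solves the preceding program for $f_i$, which need not hold for the starting point. For instance, if $f_1=0$, $C=H$ and $y_1^1\ne x_1$, then its first cutting set is empty. The proof for its variant with two halfspaces \cite[Theorem 2]{H} needs the same property of $\bar y_n$, which may come from another bifunction. Algorithm \ref{alg1} allows arbitrary starting points, and it keeps one point $y_n^i$ for each bifunction.
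\end{remark}

\begin{remark}\label{rem:ex}
The following problem is covered by Theorem \ref{th1} but by neither of the two lines of work described in Section \ref{intro}. Let $C=H=\R^2$, let $A$ be the rotation through $2\pi/3$, and put
\[
f(x,y)=\ip{Ax}{y-x}+\tfrac1{10}\|x\|\,\|y-x\| .
\]
The triangle inequality gives $f(x,z)-f(x,y)-f(y,z)\le\frac{11}{10}\|x-y\|\,\|y-z\|$. So (B2) holds with $c_1=c_2=11/20$ and $L=11/10$. The set $T_fx$ is the closed disc with center $Ax$ and radius $\|x\|/10$. For $v\in T_fx$ we therefore have
\[
\|v\|\ge\tfrac9{10}\|x\|,\qquad \ip{v}{-x}\le\tfrac35\|x\|^2\le\tfrac{20}{27}\|v\|^2 .
\]
Thus $F=\{0\}\subset M_\rho(f)$ with $\rho=20/27$ and $\rho L=22/27$, and Theorem \ref{th1}(a) applies.

A Minty solution would lie in $M_0(f)\subset F$. Since $f(x,0)=\frac35\|x\|^2$, there is none. Next, let $x\ne0$ and $x'=x+tu$, where $\|u\|=1$ and $t>0$. Choose $v=Ax+\frac1{10}\|x\|u\in T_fx$ and $v'=Ax'-\frac1{10}\|x'\|u\in T_fx'$. Then $\ip{v'-v}{x'-x}=-\frac15\|x\|t+O(t^2)$. So $T_f$ is not the sum of a Lipschitz map and a monotone operator.
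\end{remark}

The quantity $r_n+\eta_n$ provides a computable stopping test. By Lemma \ref{lem:seq}.i, if $r_n+\eta_n\le\varepsilon$, then for each $i$ the iterate $x_n$ is within $\varepsilon$ of a point $w_n^i\in C$ such that
\[
f_i(w_n^i,y)\ge-\frac\varepsilon\lambda\|y-w_n^i\|\qquad\forall y\in C .
\]
The next bound needs neither (a) nor (b).

\begin{theorem}\label{th2}
Let {\rm(B1)--(B3)} hold, and run Algorithm \ref{alg1} with $\tau=1/2$. Let $J\ge0$ be the least integer with $2^JR_0\ge d$. Put $\bar R=\max\{R_0,2d\}$ and $E=\eta_0+\kappa d/(1-q)$. For $0<\varepsilon\le\bar R$, let
\[
m=\Bigl\lceil\frac1{1-q}\ln\Bigl(1+\frac{8\bar RE}{\sigma\varepsilon^2}\Bigr)\Bigr\rceil .
\]
Then $r_n+\eta_n\le\varepsilon$ for some
\[
n<(m+1)\Bigl(J+1+\frac{38\,d^2}{\sigma^2\varepsilon^2}\Bigr).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:seq}.ii, a restart occurs only when $R_n<d$. So there are at most $J$ restarts, and $R_n\le\bar R$. Moreover $\|x_n-x_0\|\le d$ for all $n$: either $R_n<d$, or \eqref{pyth} holds. By \eqref{step} and the restart rule, $\|x_{n+1}-x_n\|\le d$ for all $n$. Induction with \eqref{rec} then gives $\eta_n\le E$. Summing \eqref{step} cycle by cycle, we see that the sum of $\|x_{n+1}-x_n\|^2$ over all iterations that do not restart is at most
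\[
\sum_{j=0}^{J-1}4^jR_0^2+d^2\le\tfrac73d^2 .
\]

Suppose that $r_n+\eta_n>\varepsilon$ for all $n<K$, and consider only these iterations. An active one has $r_n>\eta_n$, so $r_n>\varepsilon/2$. Unless it restarts, \eqref{depth} gives $\|x_{n+1}-x_n\|>\sigma\varepsilon/4$. The number of active iterations is therefore at most $J+38d^2/(\sigma\varepsilon)^2$.

Put $\bar\eta=\sigma\varepsilon^2/(8\bar R)$, so that $\bar\eta\le\varepsilon/8$. If $\eta_n\le\bar\eta$, then $r_n>7\varepsilon/8$. Hence $\eta_n<r_n/7$ and $R_n\eta_n\le\sigma\varepsilon^2/8<\frac8{49}\sigma r_n^2$. It follows that
\[
\delta_n>\bigl(\tfrac{36}{49}-\tfrac8{49}\bigr)\sigma r_n^2>\tfrac12\sigma r_n^2 ,
\]
so the iteration is active. An idle iteration has $\eta_{n+1}\le q\eta_n$ by \eqref{rec}, and $q^mE\le e^{-(1-q)m}E\le\bar\eta$. Thus any $m+1$ consecutive iterations include an active one. We conclude that $\lfloor K/(m+1)\rfloor\le J+38d^2/(\sigma\varepsilon)^2$. Taking $K$ as large as possible gives the theorem.
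\end{proof}

\begin{remark}
The bound is of order $\varepsilon^{-2}\ln(1/\varepsilon)$, and $N$ enters it only through $\eta_0$. For a single Lipschitz operator this order was obtained in \cite{AKW}, and \cite{PMC} removes the logarithm. We do not know whether the logarithm can be removed for general bifunctions.
\end{remark}

Condition (a) requires every common solution to be a weak Minty solution, and it involves the weak topology. Algorithm \ref{alg1} also uses the values of $\rho,c_1,c_2$. The second algorithm removes these three requirements, at the cost of projecting onto a growing polyhedron.

\begin{algorithm}\label{alg2}
\textbf{Initialization.} Take $x_0$, $y_0^i$, $R_0$ and $\tau$ as in Algorithm \ref{alg1}. For $j=0,1,\dots$ fix trial constants $\rho^{(j)}\ge0$ and $c_1^{(j)},c_2^{(j)}>0$, and a step size $\lambda^{(j)}$, with
\[
\rho^{(j)}<\lambda^{(j)}<\tfrac12\bigl(c_1^{(j)}c_2^{(j)}\bigr)^{-1/2}.
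\]

\noindent\textbf{Iteration.} After $j$ restarts, perform Steps 1--3 of Algorithm \ref{alg1} with $\lambda=\lambda^{(j)}$ and with $\sigma,\theta,q,\kappa$ computed from the $j$th trial constants. Make two changes.
\begin{itemize}
\item[i.] Put $Q_n=H$ at the first iteration of a cycle, and $Q_{n+1}=C_n\cap Q_n$ within the cycle.
\item[ii.] Restart also if $n-1$ and $n$ are in the same cycle and $\eta_n>q\eta_{n-1}+\kappa\|x_n-x_{n-1}\|$.
\end{itemize}
\end{algorithm}

Call $j$ \emph{admissible} if $\rho^{(j)}\ge\rho$, $c_1^{(j)}\ge c_1$ and $c_2^{(j)}\ge c_2$. If the constants are known, we can use them for every $j$. If they are not, let the trial constants run through all triples of positive rationals $(\rho',c_1',c_2')$ with $4\rho'^2c_1'c_2'<1$, each triple infinitely often. Since the inequality in (B3) is strict, this one sequence has infinitely many admissible indices for every system satisfying (B1)--(B3).

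\begin{theorem}\label{th3}
Let {\rm(B1)--(B3)} hold, and let $f_i(\cdot,y)$ be upper semicontinuous on $C$ in the norm topology for all $i$ and $y\in C$. If infinitely many $j$ are admissible, then the sequences $\{x_n\}$ and $\{y_n^i\}$ of Algorithm \ref{alg2} converge strongly to one and the same point of $F$. If every $j$ is admissible and $F\subset M$, this point is $P_F(x_0)$.
\end{theorem}

\begin{proof}
We still have $x_n=P_{Q_n}(x_0)$ and $\|x_n-x_0\|\le R_n$. So \eqref{step} and \eqref{depth} hold at the iterations that do not restart.

Consider a cycle with an admissible index $j$ and with $2^jR_0\ge d$. The bifunctions satisfy (B2) with the trial constants, and $x^\dagger\in M_{\rho^{(j)}}(f_i)$ for all $i$. By Lemma \ref{lem:gap}, inequality \eqref{rec} holds within the cycle, so rule ii causes no restart. The induction in Lemma \ref{lem:seq}.ii now applies without change. It shows that the cycle never ends and that \eqref{pyth} holds in it. Hence there is a last cycle, although its index need not be admissible. Let $R$ and $\lambda$ be the values used in the last cycle.

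In the last cycle \eqref{rec} holds because of rule ii. The proof of Lemma \ref{lem:seq}.iii uses only \eqref{step}, \eqref{depth} and \eqref{rec}, so $\eta_n\to0$ and $r_n\to0$. For $m\ge n$ in this cycle we have $x_m\in Q_m\subset Q_n$, and Lemma \ref{lem:proj}.ii gives
\[
\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2 .
\]
The numbers $\|x_n-x_0\|$ are nondecreasing and at most $R$. So $\{x_n\}$ is a Cauchy sequence; let $\bar x$ be its limit. Since $r_n\to0$, also $y_n^i\to\bar x$, and hence $\bar x\in C$.

By the definition of $\gamma_n^i$, for every $z\in C$,
\[
2\lambda f_i(y_n^i,z)+\|z-x_n\|^2-\|y_n^i-x_n\|^2\ge-(\gamma_n^i)^2\longrightarrow0 .
\]
Upper semicontinuity gives $2\lambda f_i(\bar x,z)\ge-\|z-\bar x\|^2$. By Lemma \ref{lem:cvx}, $\bar x\in F$.

Finally, suppose that every $j$ is admissible and $F\subset M$. Then $\bar x\in M=F$, so $d\le\|\bar x-x_0\|\le R$. Thus \eqref{pyth} holds in the last cycle, and in the limit it gives $\bar x=x^\dagger$.
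\end{proof}

For variational inequalities, the continuity assumption of Theorem \ref{th3} holds automatically.

\begin{corollary}\label{cor2}
Let $A_1,\dots,A_N:C\to H$ be $L$-Lipschitz. Suppose that there are $z\in C$ and $\rho\in[0,1/L)$ such that
\[
\ip{v}{z-x}\le\rho\|v\|^2\qquad\forall x\in C,\ \forall v\in A_ix+N_C(x),\ i=1,\dots,N .
\]
Take $f_i(x,y)=\ip{A_ix}{y-x}$ and $c_1=c_2=L/2$, so that $p_n^i=P_C(x_n-\lambda A_iy_n^i)$. If infinitely many $j$ are admissible, then Algorithm \ref{alg2} converges strongly to a common solution of the $N$ variational inequalities. If the operators $A_i+N_C$ are $\rho$-cohypomonotone, then Algorithm \ref{alg1} converges strongly to the common solution nearest to $x_0$.
\end{corollary}

\begin{proof}
We have $T_{f_i}=A_i+N_C$, each $f_i$ is norm continuous, and
\[
f_i(x,u)-f_i(x,y)-f_i(y,u)=\ip{A_ix-A_iy}{u-y}\le\tfrac L2\|x-y\|^2+\tfrac L2\|y-u\|^2 .
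\]
So (B1)--(B3) hold. Apply Theorem \ref{th3} and Theorem \ref{th1}(b).
\end{proof}

It remains to show that the condition $\rho L<1$ cannot be relaxed, whatever algorithm is used. Let $N=1$ and $C=H=\ell_2$. By a \emph{method} we mean a rule of the following kind, defined for all bifunctions. At step $n=0,1,\dots$ it determines a test point $y_n\in H$ and an iterate $x_n\in H$ from a random seed $\omega$ and from the functions $f(y_0,\cdot),\dots,f(y_{n-1},\cdot)$. For each fixed $f$, the points $x_n$ and $y_n$ are assumed to be measurable in $\omega$.

A method sees each function $f(y_l,\cdot)$ in full. So it may solve proximal programs, take subgradients and perform linesearches, with unlimited memory. Several evaluations per iteration are accommodated by repeating the iterate. Algorithms \ref{alg1} and \ref{alg2} are deterministic methods in this sense.

\begin{theorem}\label{th4}
Let $c_1,c_2,\rho>0$ satisfy $2\rho\sqrt{c_1c_2}\ge1$. For every method there is a jointly weakly continuous bifunction $f$ on $\ell_2\times\ell_2$ that satisfies {\rm(B1)}, {\rm(B2)} and
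\[
\emptyset\ne EP(f,\ell_2)\subset M_\rho(f),
\]
and for which it is false that $\{x_n\}$ almost surely converges weakly to a point of $EP(f,\ell_2)$.
\end{theorem}

\begin{proof}
We first describe a family of bifunctions. Let $\xi_0,\xi_1,\dots$ be the coordinate functionals of $\ell_2$, and let $e_0$ be the unit vector corresponding to $\xi_0$. A \emph{list} is a finite or infinite increasing sequence $\mathbf m=(m_1,m_2,\dots)$ of integers $m_k\ge2$. For a list $\mathbf m$ put $g_{\mathbf m}=\sup_{k\ge1}g_{\mathbf m,k}$, where
\[
g_{\mathbf m,k}(x)=
\begin{cases}
\min\{2^{-k},\,|\xi_{m_k}(x)-2^{1-k}|\}&\text{if $\mathbf m$ has a $k$th entry},\\
2^{-k}&\text{otherwise}.
\end{cases}
\]
The function $g_{\mathbf m}$ is $1$-Lipschitz. It is weakly continuous, being a uniform limit of continuous functions of finitely many coordinates. It vanishes at $x$ exactly when $\mathbf m$ is infinite and $\xi_{m_k}(x)=2^{1-k}$ for all $k$. Appending a $k$th entry $m$ to a list does not change $g_{\mathbf m}(x)$ if $\xi_m(x)\le2^{-k}$.

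Given two lists $\mathbf m^{1}$ and $\mathbf m^{-1}$, define
\begin{gather*}
\psi(x)=\max\Bigl\{|\xi_0(x)|,\ \min_{s=\pm1}\max\{|\xi_1(x)-s|,\ g_{\mathbf m^s}(x)\}\Bigr\},\\
f(x,y)=L\psi(x)\,\xi_0(y-x).
\end{gather*}
Then $f$ is jointly weakly continuous and satisfies (B1). It satisfies (B2) because
\[
f(x,z)-f(x,y)-f(y,z)\le L\|x-y\|\,\|y-z\|\le c_1\|x-y\|^2+c_2\|y-z\|^2 .
\]
We have $T_fx=\{L\psi(x)e_0\}$, so the solutions are the zeros of $\psi$. A solution exists if one of the two lists is infinite. Every solution $z$ has $\xi_0(z)=0$ and $\xi_1(z)=s$ for some $s=\pm1$ whose list $\mathbf m^s$ is infinite. For such $z$ and $v=L\psi(x)e_0$, the inequality $\rho L\ge1$ gives
\[
\ip{v}{z-x}=-L\psi(x)\xi_0(x)\le L\psi(x)^2\le\rho\|v\|^2 .
\]
Thus every solution lies in $M_\rho(f)$.

We now choose the lists against the given method. Start with two empty lists and $s_0=1$. At stage $n=0,1,\dots$ the current finite lists define functions $\psi^{(n)}$ and $f^{(n)}$. Run the method on $f^{(n)}$ through step $n$, and let
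\[
\pi_n=\mathbb P\bigl(s_n\xi_1(x_n)>0\bigr)
\]
in this run. Put $s_{n+1}=-s_n$ if $\pi_n\ge3/4$, and $s_{n+1}=s_n$ otherwise. Append to the list $\mathbf m^{s_{n+1}}$ one new entry $m$, say its $k$th. Take $m$ so large that the event
\[
\Omega_n=\{\xi_m(y_l)\le2^{-k}\ \text{ for } l=0,\dots,n\},
\]
defined by the same run, has probability at least $1-2^{-n}$. This is possible because $\xi_m(y_l)\to0$ as $m\to\infty$ for every seed.

Let $\psi$ and $f$ be defined by the limiting lists. At least one of these lists is infinite, so $f$ has all the structural properties stated in the theorem. Also $\psi^{(n)}\to\psi$ uniformly.

On $\Omega_n$, the functions $\psi^{(n)}$ and $\psi^{(n+1)}$ agree at $y_0,\dots,y_n$. Hence the runs on $f^{(n)}$ and $f^{(n+1)}$ coincide through step $n$. On $\bigcap_{j\ge n}\Omega_j$, therefore, all $\psi^{(j)}$ with $j\ge n$ agree at $y_0,\dots,y_n$, and so does $\psi$. On this event, which has probability at least $1-2^{1-n}$, the runs on $f^{(n)}$ and $f$ coincide through step $n$. For the run on $f$ we obtain
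\[
\bigl|\mathbb P\bigl(s_n\xi_1(x_n)>0\bigr)-\pi_n\bigr|\le2^{1-n}.
\]

Suppose that the run on $f$ almost surely converges weakly to a solution. Then $\xi_1(x_n)$ converges almost surely to a random sign $S$, and so
\[
\pi_n-\mathbb P(S=s_n)\longrightarrow0 .
\]
If $s_n$ changes infinitely often, then for each sign $s$ there are infinitely many $n$ with $s_n=s$ and $\pi_n\ge3/4$. This gives $\mathbb P(S=1)\ge3/4$ and $\mathbb P(S=-1)\ge3/4$, which is impossible. Otherwise $s_n=s$ and $\pi_n<3/4$ for all large $n$. In that case $\mathbf m^{-s}$ is finite, so every solution $z$ has $\xi_1(z)=s$. Then $S=s$ almost surely and $\pi_n\to1$, again a contradiction.
\end{proof}

\begin{remark}
The bifunction of Theorem \ref{th4} satisfies every hypothesis of Theorem \ref{th1}(a) and of Theorem \ref{th3} except $\rho L<1$. Hence, for either class of problems in $\ell_2$ and given constants $c_1,c_2>0$ and $\rho\ge0$, a method that converges on the whole class exists if and only if $2\rho\sqrt{c_1c_2}<1$. When it exists, it can be chosen deterministic and strongly convergent, with one convex program per bifunction in each iteration. We make no such optimality claim for the smaller class in Theorem \ref{th1}(b).
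\end{remark}

\end{document}
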